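\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Ms}{\mathcal M_s}
\newcommand{\Md}{\mathcal M_d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hM}{\widehat M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Why Does Dimension Decide Between Shared and Dual Projections?\\
A Two-Term Proof of the Bias--Variance Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense retriever may pass queries and documents through one projection or through two. Sun, Yuan, Huang, and Han found the limiting risks of both designs in a local Gaussian model, and with them the exact signal level at which two projections become preferable. We reprove their theorem by elementary matrix algebra. An exact identity writes the nonlinear part of either fit as a sum of two matrix products, and one trace inequality bounds both. The resulting estimate holds for noise of every size, so the risk limits follow from the triangle inequality in $L^2$. The proof uses no manifold chart, no uniqueness or rank stability of the fit, no singular-value perturbation theorem, and no dominated convergence. It also gives an explicit error bound at every sample size, for any noise with a finite fourth moment.
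\end{abstract}

\section{Introduction}

Dense retrieval ranks a document $y\in\R^p$ for a query $x\in\R^p$ by an inner product of projected embeddings. A \emph{shared} head uses the score $\langle Ax,Ay\rangle$ and a \emph{dual} head uses $\langle Ax,By\rangle$, where $A,B\in\R^{r\times p}$ and $1\le r\le p$. The dual head can fit more signal, but it also fits more noise. The main result of \citet[Theorem~2 and Corollary~1]{sun2026} settles this tradeoff near a shared operator. At noise level $\sigma$, the dual fit has the smaller limiting risk precisely when the squared signal in its extra directions exceeds $\sigma^2r(2p-r-1)/2$.

For two linear subspaces, such a statement is the Pythagorean theorem. All of the difficulty lies in replacing two nonconvex least-squares fits by linear projections, accurately enough to take expectations. \citet{sun2026} do this in three stages. They expand the normal equation in a smooth chart, show that a global minimizer agrees with the local one when the noise is small, and pass to expectations by dominated convergence. We show that \emph{one matrix identity, valid for all noise, makes the three stages unnecessary}.

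This note makes three contributions. (i) We give a two-term formula for the nonlinear part of a rank-constrained fit, covering the shared and dual families at once. (ii) We deduce the full theorem of \citet{sun2026}, including the tangent spaces and their dimensions, using only basic linear algebra. (iii) The same argument yields a finite-sample risk bound without Gaussianity or isotropy.

\paragraph{Related Work.}
Linearizing a constrained fit is classical, both through tangent cones \citep{chernoff1954,geyer1994} and through smooth projections onto manifolds \citep{lewis2008}. These routes need a general limit theorem, a verification of its hypotheses, and a further argument for convergence of risks. For the truncated SVD, \citet{vu2021} proved a quadratic remainder bound for perturbations of any size and applied their perturbation analysis to denoising. Up to its constant, the dual case of our Lemma~\ref{lem:linear} is therefore their inequality; our contribution is the proof.

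The closest short argument we know is that of \citet[Lemma~3.1]{huang2026}, who treats the truncated SVD in unitarily invariant norms when the perturbation is below half the least nonzero singular value. It estimates the normal part of the fitting error and the tangent part of the residual separately. For the latter, it uses orthogonality of the residual to bring in differences of projectors, as we do. Our decomposition leaves no normal part to estimate and has no smallness condition, so large noise needs no separate treatment. It also applies unchanged to positive semidefinite (PSD) fits. The projector inequality that we use appears in \citet[Lemma~4.2]{wei2016}, and we include its one-line proof. No cited result is assumed below.

\section{Operator geometry and linearization}\label{sec:geometry}

We write $\norm{\cdot}$ for the Frobenius norm and $\sym X=(X+X^\top)/2$. As $A$ and $B$ range over $\R^{r\times p}$, the two heads produce the closed sets of scoring operators
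\begin{align*}
\Ms(r)&=\{A^\top A\}=\{M=M^\top\succeq0:\rank M\le r\},\\
\Md(r)&=\{A^\top B\}=\{M:\rank M\le r\}.
\end{align*}
Fix $S\in\Ms(r)$ of rank exactly $r$, and let $\gamma$ be its least positive eigenvalue. Let $P$ be the orthogonal projector onto its range and put $Q=I-P$. Define
\[
\Pi_dX=XP+PXQ=X-QXQ,\qquad \Pi_sX=\Pi_d(\sym X).
\]
In an orthonormal basis adapted to $P$, the map $\Pi_d$ erases the lower-right $(p-r)\times(p-r)$ block. Hence $\Pi_d$ and $\Pi_s$ are the orthogonal projectors onto
\[
V_d=\{X:QXQ=0\},\qquad V_s=\{X\in V_d:X=X^\top\}.
\]
Our first statement compares these linear maps with the nonlinear fits.

\begin{lemma}[Global linearization]\label{lem:linear}
Let $j\in\{s,d\}$ and $E\in\R^{p\times p}$. Every point $\hM$ of $\mathcal M_j(r)$ nearest to $S+E$ satisfies
\[
\norm{\hM-S-\Pi_jE}\le\frac{4}{\gamma}\norm E^2.
\]
\end{lemma}

The lemma comes from the identity
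\begin{equation}\label{eq:identity}
\hM-S-\Pi_jE=(L-P)EQ+R(K-P).
\end{equation}
Here $R=S+E-\hM$ is the residual, $L$ and $K$ project onto the column and row spaces of $\hM$, and $E$ is first symmetrized if $j=s$. Each term on the right contains two factors of order $\norm E$. The proof is in Appendix~\ref{app:linear}.

\paragraph{Retrieval interpretation.}
The projections $A$ and $B$ are unconstrained parameters. At a fitted head, the gradient of the squared loss with respect to them is therefore zero. Identity~\eqref{eq:identity} is a rearrangement of this condition, which is why it holds even when the fit is not unique or has rank below $r$.

\section{The bias--variance boundary}\label{sec:boundary}

Let $T_d$ be the tangent space at $S$ to the matrices of rank $r$, and $T_s$ the tangent space to the PSD matrices of rank $r$. Each consists of the velocities at $S$ of smooth curves in the corresponding set. For fixed $H\in T_d$ and $\sigma>0$, consider deterministic targets $M_n$ and observations $Y_n$ with
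\begin{equation}\label{eq:model}
H_n:=\sqrt n\,(M_n-S)\to H,\qquad Y_n=M_n+\frac{\sigma}{\sqrt n}G_n,
\end{equation}
where the entries of $G_n$ are independent $N(0,1)$ variables. This contains the model of \citet{sun2026}, who also require $\rank M_n=r$ and $H_n=H+O(n^{-1/2})$. Let $\hM_j$ be any measurable choice of a point of $\mathcal M_j(r)$ nearest to $Y_n$. The next two statements are their Theorem~2 and Corollary~1.

\begin{theorem}[Limiting risks]\label{thm:risk}
We have $T_s=V_s\subset V_d=T_d$, with
\[
\dim T_d=2pr-r^2,\qquad \dim T_s=pr-\frac{r(r-1)}2,\qquad
k:=\dim T_d-\dim T_s=\frac{r(2p-r-1)}2.
\]
Under \eqref{eq:model},
\begin{align*}
\lim_{n\to\infty}n\E\norm{\hM_d-M_n}^2&=\sigma^2\dim T_d,\\
\lim_{n\to\infty}n\E\norm{\hM_s-M_n}^2&=\norm{H-\Pi_sH}^2+\sigma^2\dim T_s.
\end{align*}
\end{theorem}

The directions available only to the dual head form the $k$-dimensional space $\mathcal A=T_d\cap T_s^\perp$, whose orthogonal projector is $\Pi_{\mathcal A}=\Pi_d-\Pi_s$.

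\begin{corollary}[Shared--dual boundary]\label{cor:boundary}
Put $\delta^2=\norm{\Pi_{\mathcal A}H}^2$. The dual limit in Theorem~\ref{thm:risk} is strictly the smaller one exactly when $\delta^2>\sigma^2k$. Also $n\norm{\Pi_{\mathcal A}(M_n-S)}^2\to\delta^2$, so if $\delta^2\ne\sigma^2k$, comparing this quantity with $\sigma^2k$ gives the same decision for all large $n$.
\end{corollary}

\subsection{A bound at every sample size}

Since Lemma~\ref{lem:linear} places no condition on $E$, it can be integrated against any noise distribution. We obtain the limits above from the following consequence.

\begin{proposition}[Finite-sample risk]\label{prop:finite}
Let $M_n$ be any deterministic matrix, $H_n=\sqrt n(M_n-S)$, and $Y_n=M_n+n^{-1/2}\Xi_n$ with $\E\norm{\Xi_n}^4<\infty$. For $j\in\{s,d\}$, set
\[
\rho_{j,n}=\norm{H_n-\Pi_jH_n}^2+\E\norm{\Pi_j\Xi_n}^2.
\]
Then
\begin{equation}\label{eq:finite}
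\Bigl|\bigl(n\E\norm{\hM_j-M_n}^2\bigr)^{1/2}-\rho_{j,n}^{1/2}\Bigr|
\le\frac{4}{\gamma\sqrt n}\bigl(\E\norm{H_n+\Xi_n}^4\bigr)^{1/2}.
\end{equation}
\end{proposition}

Appendix~\ref{app:risk} proves all three statements. When $H_n$ and $\E\norm{\Xi_n}^4$ stay bounded, \eqref{eq:finite} gives $n\E\norm{\hM_j-M_n}^2=\rho_{j,n}+O(n^{-1/2})$. Subtracting, and using the orthogonal decomposition $\Pi_d=\Pi_s+\Pi_{\mathcal A}$, we find
\[
\E\norm{\hM_s-M_n}^2-\E\norm{\hM_d-M_n}^2
=\frac{\norm{\Pi_{\mathcal A}H_n}^2-\E\norm{\Pi_{\mathcal A}\Xi_n}^2}{n}+O(n^{-3/2}).
\]
This recovers the covariance-adjusted risk gap stated in Section~3.2 of the expanded arXiv version of \citet{sun2026}.

\section{Discussion and future directions}

The proof uses three properties of the fit: it is stationary in its factors, it is at least as close to the data as $S$ is, and its rank is at most $r$. The results therefore also hold for any stationary point of the factored squared loss that fits the data at least as well as $S$ does. Stationarity also gives a quick derivation of the approximation theorem of \citet{sun2026}, which we record in Appendix~\ref{app:approx}. Their selection formulas based on Stein's unbiased risk estimate are direct computations in the limiting linear model, and we leave them as they are.

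The bound \eqref{eq:finite} charges for noise in all $p^2$ coordinates. This is harmless for fixed $p$, but it is loose at realistic embedding dimensions. Since \eqref{eq:identity} is exact, estimating its factors in other norms may give useful bounds when $p$ grows with $n$.

\section{Conclusion}

Shared and dual fits differ from linear projections by two explicit products, each at most quadratic in the perturbation. Once this is known, the boundary $\delta^2=\sigma^2r(2p-r-1)/2$ of \citet{sun2026} follows from the Pythagorean theorem and a count of matrix entries.

\section*{Reproducibility Statement}
This note reports no experiments. The appendix contains complete proofs.

\section*{AI Use Statement}
The text and proofs were produced by an AI system. They have not been checked by a proof assistant.

\appendix
\section*{Appendix}
Appendices~\ref{app:linear} and~\ref{app:risk} together form the entire proof of the main theorem. Appendix~\ref{app:approx} is a by-product and is not needed for it.

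\section{Proof of the Linearization Lemma}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
If $j=s$, replace $E$ by $\sym E$. This lowers the squared distance from $S+E$ to every symmetric matrix by the same constant, preserves $\Pi_sE$, and does not increase $\norm E$. In both cases we then have $\Pi_jE=EP+PEQ$. Put $Y=S+E$ and $R=Y-\hM$, and let $L$ and $K$ be the orthogonal projectors onto the ranges of $\hM$ and $\hM^\top$.

\emph{The identity.} Write $\hM=A^\top B$, with $B=A$ if $j=s$. The gradient of $\norm{Y-A^\top B}^2$ in the free factors vanishes. For $j=d$ this says $AR=0$ and $RB^\top=0$. For $j=s$ it says $A(R+R^\top)=0$, which gives the same two equations because $R$ is symmetric. Thus $\hM^\top R=0$ and $R\hM^\top=0$, that is,
\begin{equation}\label{eq:orth}
LR=0,\qquad RK=0.
\end{equation}
In particular $\hM=LY$. Since $SP=S$ and $SQ=0$,
\[
\hM=\hM P+\hM Q=(Y-R)P+LYQ=S+EP-RP+LEQ.
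\]
Subtracting $S+EP+PEQ$ and writing $-RP=R(K-P)$ gives \eqref{eq:identity}.

\emph{The estimate.} Because $S\in\mathcal M_j(r)$, we have $\norm R\le\norm E$, and so $\norm{\hM-S}\le2\norm E$. The pseudoinverse $S^\dagger$ has operator norm $1/\gamma$ and satisfies $SS^\dagger=P$. Using $\tr L\le r=\tr P$ and $(I-L)\hM=0$,
\begin{align*}
\norm{L-P}^2&=\tr L+\tr P-2\tr(LP)\le2\tr\bigl((I-L)P\bigr)\\
&=2\norm{(I-L)P}^2=2\norm{(I-L)(S-\hM)S^\dagger}^2\le\frac{8\norm E^2}{\gamma^2}.
\end{align*}
Replacing $\hM$ by $\hM^\top$ gives the same bound for $\norm{K-P}^2$. Each term on the right of \eqref{eq:identity} therefore has squared norm at most $8\norm E^4/\gamma^2$. The two terms, $(L-P)EQ$ and $-RP$, are orthogonal because $PQ=0$. Their sum has squared norm at most $16\norm E^4/\gamma^2$.
\end{proof}

\section{Proof of the Risk Theorem}\label{app:risk}

\subsection{Tangent spaces and dimensions}\label{app:tangent}

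Let $M(t)$ be a smooth curve in $\mathcal M_j(r)$ with $M(0)=S$. Each $M(t)$ is its own nearest point, so Lemma~\ref{lem:linear} gives $M(t)-S=\Pi_j(M(t)-S)+O(t^2)$. Hence $M'(0)\in V_j$, and $T_j\subset V_j$.

Conversely, given $X\in V_j$, put $W=X-\tfrac12PXP$ and
\[
M(t)=(S+tW)S^\dagger(S+tW).
\]
Then $M(0)=S$ and $M'(0)=WP+PW=X-QXQ=X$. The rank of $M(t)$ is at most $r$, and it equals $r$ for small $t$ because a nonzero minor of $S$ stays nonzero. If $X$ is symmetric, $M(t)$ is PSD. Thus $T_j=V_j$.

Counting the free entries outside the erased block gives
\begin{align*}
\dim T_d&=p^2-(p-r)^2=2pr-r^2,\\
\dim T_s&=\binom{p+1}2-\binom{p-r+1}2=pr-\frac{r(r-1)}2,
\end{align*}
and the difference is $r(2p-r-1)/2$.

\subsection{Risks and the boundary}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $F=\Pi_j\Xi_n-(H_n-\Pi_jH_n)$. Its two parts are orthogonal, so $\E\norm F^2=\rho_{j,n}$. Lemma~\ref{lem:linear} with $E=n^{-1/2}(H_n+\Xi_n)$ states that, for every outcome,
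\[
\norm{\sqrt n(\hM_j-M_n)-F}\le\frac{4}{\gamma\sqrt n}\norm{H_n+\Xi_n}^2.
\]
The triangle inequality in $L^2$ gives \eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The geometric claims were proved in Appendix~\ref{app:tangent}. Take $\Xi_n=\sigma G_n$ in Proposition~\ref{prop:finite}. The right side of \eqref{eq:finite} tends to zero, because $H_n$ is bounded and $\E\norm{G_n}^4$ is a finite constant. The coordinates of $G_n$ along an orthonormal basis of $T_j$ are standard normal, so
\[
\rho_{j,n}=\norm{H_n-\Pi_jH_n}^2+\sigma^2\dim T_j
\longrightarrow\norm{H-\Pi_jH}^2+\sigma^2\dim T_j.
\]
For $j=d$ the first term of the limit is zero, since $H\in T_d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
Since $H=\Pi_dH$, we have $H-\Pi_sH=\Pi_{\mathcal A}H$. The shared limit minus the dual limit is therefore $\delta^2-\sigma^2k$. Finally, $n\norm{\Pi_{\mathcal A}(M_n-S)}^2=\norm{\Pi_{\mathcal A}H_n}^2\to\delta^2$.
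\end{proof}

\section{The Approximation Theorem from the Same Equations}\label{app:approx}

Theorem~1 of \citet{sun2026}, which builds on the classical results of \citet{eckart1936} and \citet{higham1988}, also follows from \eqref{eq:orth}.

\begin{proposition}[Approximation errors]
Let $M_\star\in\R^{p\times p}$ have singular values $s_1\ge\dots\ge s_p$, let $\sym M_\star$ have eigenvalues $\eta_1\ge\dots\ge\eta_p$, and put $J=\{i\le r:\eta_i>0\}$. Then
\begin{align*}
\min_{M\in\Md(r)}\norm{M_\star-M}^2&=\sum_{i>r}s_i^2,\\
\min_{M\in\Ms(r)}\norm{M_\star-M}^2&=\norm{M_\star-\sym M_\star}^2+\sum_{i\notin J}\eta_i^2.
\end{align*}
The first minimum is attained by the rank-$r$ truncated SVD. The second is attained by keeping the terms indexed by $J$ in a spectral decomposition of $\sym M_\star$.
\end{proposition}

\begin{proof}
Take $Y=M_\star$ in the dual case. In the shared case take $Y=\sym M_\star$, which subtracts $\norm{M_\star-\sym M_\star}^2$ from the objective. Let $\hM$ be a minimizer and $R=Y-\hM$. By \eqref{eq:orth}, $\hM$ and $R$ have orthogonal column spaces and orthogonal row spaces. Their compact singular value decompositions therefore join to form one for $Y$, and in the shared case the same holds for their compact spectral decompositions. So $\hM$ takes at most $r$ singular values of $Y$ (respectively, at most $r$ positive eigenvalues), and $\norm R^2$ is the sum of the squares of the others. This sum is least when the largest admissible values are taken, and the stated truncations achieve it.
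\end{proof}

\end{document}
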